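# The Noise Capacity of Sparse Separable Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse separable nonnegative matrix factorization (SSNMF), introduced by Nadisic, Vandaele, Cohen and Gillis, can identify atoms that lie inside the convex hull of the other atoms. We study how many atoms it can identify from $d+1$ bands at relative noise level $\varepsilon$. Separable NMF is limited to $O(1/\varepsilon)^{d/2}$ atoms, whereas $\Theta(1/\varepsilon)^d$ atoms can be told apart when nothing is mixed. For every fixed sparsity $k\ge2$ and $d\ge\log_2^2(1/\varepsilon)$, we prove that the answer for SSNMF is
$$\left(\frac{1}{\varepsilon\,\log^{\Theta(1)}(1/\varepsilon)}\right)^{d}.$$
The upper bound holds for all dictionaries in all dimensions: mixing just two atoms costs an unbounded factor in each band. The lower bound comes from a multiscale construction, whose atoms can be recovered in polynomial time under adversarial mixtures and noise. Sparsity therefore almost squares the number of identifiable atoms.

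**Keywords:** Nonnegative Matrix Factorization · Sparsity · Separability · Robustness to Noise.

## 1 Introduction

Nonnegative matrix factorization (NMF) writes a data matrix $M\in\mathbb R_+^{m\times n}$ as $M\approx WH$, with $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. We call $W$ the dictionary and its columns the atoms. In multispectral unmixing, the atoms are the signatures of $r$ materials in $m$ bands, and $H$ holds their abundances in the $n$ pixels.

After the usual $\ell_1$ normalization, the data points are convex combinations of the atoms and lie in an affine space of dimension $d=m-1$. We measure noise relative to the radius of the dictionary. A dictionary is thus a finite subset of the Euclidean unit ball $B^d\subset\mathbb R^d$. Every such set is similar to a subset of the unit simplex, so nonnegativity imposes no further restriction.

### 1.1 Separability and Sparsity

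In separable NMF [2,14], every atom appears among the data points, and the atoms are recognized as the vertices of the convex hull of the data. Nadisic et al. [18] added the requirement that each column of $H$ has at most $k$ nonzero entries, and called the resulting model SSNMF. It can identify *interior vertices*, that is, atoms which are combinations of other atoms, but not of $k$ of them.

Their analysis is noiseless. Their Assumption 1 says that no atom is a combination of $k$ other atoms. Their Assumption 2 says that no atom is a combination of $k$ other data points, and under it their algorithm BRASSENS recovers $W$. They leave noise to future work.

### 1.2 Limitations under Noise

Let $\operatorname{conv}_k(X)$ be the union of the convex hulls of the subsets of $X$ with at most $k$ points.

**Definition 1.** The *$k$-margin* of a finite set $P\subset\mathbb R^d$ is
$$\mu_k(P)=\min_{x\in P}\operatorname{dist}\big(x,\operatorname{conv}_k(P\setminus\{x\})\big),$$
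where the distance to the empty set is infinite. We write $r_k(d,\varepsilon)$ for the largest size of a set $P\subset B^d$ with $\mu_k(P)>\varepsilon$.

Assumption 1 reads $\mu_k(W)>0$. Throughout, $0<\varepsilon\le1/4$ and $L=\log_2(1/\varepsilon)$.

The function $r_k$ is nonincreasing in $k$, and its two extremes are classical. For $k=1$, comparing volumes gives
$$\varepsilon^{-d}\le r_1(d,\varepsilon)\le(3/\varepsilon)^d. \tag{1}$$
For $k=d+1$, the margin is that of separable NMF. It is limited by the following result of Dudley [10] and Bronshtein and Ivanov [6], in the form used for coresets [1].

**Lemma 1.** *Let $X\subset B^d$ be finite and $0<\rho\le1/2$. There is a subset $S\subset X$ such that every point of $X$ is within $\rho^2$ of $\operatorname{conv}(S)$, and $|S|\le\min\{(5/\rho)^d,\,C_d\,\rho^{-(d-1)}\}$.*

*Proof.* Take a maximal $\rho$-separated subset of the sphere of radius $2$. Its size satisfies both bounds by comparing volumes. For each of its points, put a nearest point of $X$ into $S$.

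Let $u$ be a unit vector, and let $x$ maximize $\langle u,\cdot\rangle$ on $X$. The ray from $x$ in direction $u$ meets the sphere at distance at least $1$ from $x$. Hence some net point has the form $y=x+au+w$ with $a\ge1/2$, $w\perp u$ and $\|w\|\le\rho$. The point $p\in S$ chosen for $y$ satisfies
$$\langle u,y-p\rangle\le\|y-p\|\le\|y-x\|\le a+\rho^2,$$
so $\langle u,x-p\rangle\le\rho^2$. The support functions of $X$ and $S$ therefore differ by at most $\rho^2$. ∎

It follows that
$$r_{d+1}(d,\varepsilon)\le(25/\varepsilon)^{d/2}. \tag{2}$$
There is a quadratic gap between (1) and (2). The position of SSNMF in this gap measures how much interior vertices can add once noise is present.

### 1.3 Contributions and Outline

- In Section 2, we show that identifiability under noise is governed by the $k^2$-margin. We then state our impossibility result: for $k\ge2$, no dictionary comes within a factor $L^{1/4-o(1)}$ per band of the packing bound (1). It is proved in Appendix A.
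- In Section 3, we propose a construction of large dictionaries.
- In Section 4, we prove that it comes within a factor $O_k(L^{k-1})$ per band of the packing bound, and that its atoms can be recovered in polynomial time. We also treat the case of a fixed number of bands.

## 2 Capacity of Sparse Separable NMF

### 2.1 Problem Statement and Upper Bound

An *instance* for a dictionary $W$ is a matrix $M=WH+N$ with the following properties. The columns of $H$ are nonnegative, $k$-sparse and sum to one. They include the columns of the identity matrix, which give the *pure* columns of $M$. The columns of $N$ have norm at most $\varepsilon$.

A *solution* is an index set $\mathcal J$ such that every column of $M$ is within $2\varepsilon$ of $\operatorname{conv}_k(M(:,\mathcal J))$. One pure column per atom always forms a solution.

**Definition 2.** A dictionary is *$(k,\varepsilon)$-identifiable* if, in every instance, every solution contains for each atom $i$ an index $j$ with $H(i,j)>1/2$.

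This is a robust form of Assumption 2. It implies that the smallest solutions have $r$ columns, each dominated by a different atom.

**Problem 1.** Find the largest number $R_k(d,\varepsilon)$ of atoms in a $(k,\varepsilon)$-identifiable dictionary contained in $B^d$.

**Lemma 2.** *We have $r_{k^2}(d,8\varepsilon)\le R_k(d,\varepsilon)\le r_{k^2}(d,2\varepsilon)$.*

*Proof.* Suppose $\mu_{k^2}(W)>8\varepsilon$, and let $\mathcal J$ be a solution. A pure column of the atom $w_i$ is within $2\varepsilon$ of a convex combination of $k$ columns of $M(:,\mathcal J)$. Let $h$ be the same combination of the columns of $H$. It is $k^2$-sparse, so
$$(1-h_i)\,\mu_{k^2}(W)\le\|Wh-w_i\|\le4\varepsilon .$$
Thus $h_i>1/2$, and one of the $k$ columns has $H(i,j)>1/2$.

Conversely, suppose $w_i$ is within $2\varepsilon$ of a convex combination of at most $k^2$ other atoms. Split this combination into at most $k$ groups of at most $k$ terms. Append the normalized sum of each group to $W$, and take $N=0$. The columns other than $w_i$ form a solution in which atom $i$ has abundance zero. ∎

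Our first main result shows that the packing bound cannot be attained up to a constant factor per band.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$, $k\ge2$ and $0<\varepsilon\le1/4$,*
$$r_k(d,\varepsilon)\le\left(\frac{C\sqrt{\log L}}{\varepsilon\,L^{1/4}}\right)^{d}.$$

*Proof.* See Appendix A. ∎

Theorem 2 below shows that this is the right answer, up to the power of $L$.

### 2.2 Related Work

The identifiability results of Nadisic et al. [18], and the earlier ones of Sun and Xin [20] for $k=m-1$, concern exact data. Blum, Har-Peled and Raichel [5] select data points that generate the others by sparse convex combinations. Their sparsity is $O(1/\varepsilon^2)$, which suffices to approximate the whole convex hull, so their worst case is the one in (2).

Up to a factor $2$, the condition $\mu_2(P)>\varepsilon$ says that no three points are within $\varepsilon$ of a line. This is a case of Carbery's tube occupancy problem [7,9]. With two points allowed per tube, his probabilistic construction gives order $\varepsilon^{-(d-1)/2}$ points, as does a net on a sphere. In the plane, a recent construction [19] gives $\varepsilon^{-2/3+o(1)}$ points.

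In the other direction, covering the ball by parallel tubes gives $r_2=O_d(\varepsilon^{-(d-1)})$. Power savings for related point–line problems are known in dimensions two and three; see [16]. However, saving a fixed power of $\varepsilon$ changes $r_2^{1/d}$ by a bounded factor once $d\ge L$. We know of no earlier bound that saves an unbounded factor in each dimension. The use of many scales to force nearly flat angles is in the spirit of Erdős and Füredi [13].

## 3 Proposed Construction

We aim for a property stronger than a large margin, which will also allow efficient recovery.

**Definition 3.** A set $P$ is *$\sigma$-separated* if its pairwise distances exceed $\sigma$. It is *$(k,\theta)$-pointed* if, for all $x,p_1,\dots,p_k\in P$ and $\lambda_1,\dots,\lambda_k\ge0$,
$$\Big\|\sum_i\lambda_i(p_i-x)\Big\|\ge\theta\sum_i\lambda_i\|p_i-x\|.$$

A set with both properties has $\mu_k(P)>\theta\sigma$.

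On a single unit sphere, neighbors at distance $\sigma$ give only $\theta\approx\sigma$. This explains the square root in (2). We instead arrange that, at every scale, nearby atoms lie almost on a common sphere whose radius is not much larger than that scale.

Algorithm 1 combines three known ideas. We select a thin spherical shell by pigeonhole, as Behrend did [4]. We form clusters with random balls, as in [8]. We treat each scale separately, as in Assouad's embedding [3].

> **Algorithm 1: Construction of the dictionary**
>
> **Input:** integers $d,s\ge1$ and $k\ge2$, and reals $q\ge2$ and $b\ge1$.
>
> 1. Set $\sigma=2q^{-s}$, $\theta=\frac14(1+2bq)^{-(k-1)}$, and $g_j=\sigma q^j$ for $0\le j\le s$.
> 2. Let $P$ be a maximal $\sigma$-separated subset of $B^d$.
> 3. For $j=1,\dots,s$:
>    - (a) Draw $z_1,z_2,\dots$ independently and uniformly from the ball of radius $1+(b+1)g_j$ about the origin. For $x\in P$, let $c_j(x)$ be the first $z_i$ within $(b+1)g_j$ of $x$.
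>    - (b) Discard every $x$ with $\|x-c_j(x)\|>bg_j$.
>    - (c) Cover $[0,b^2g_j^2]$ by as few intervals of length $2\theta\sigma bg_j$ as possible. Keep only the points for which $\|x-c_j(x)\|^2$ lies in the most popular interval.
>
> **Output:** $P$.

## 4 Analysis of the Construction

### 4.1 Correctness

**Lemma 3.** *The output of Algorithm 1 is $\sigma$-separated and $(k,\theta)$-pointed.*

*Proof.* Separation holds from step 2 onwards.

Let $x\ne p$ be points of the output with $\|p-x\|\le g_j$. By step (b), $c_j(x)$ is within $(b+1)g_j$ of $p$, so $c_j(p)$ comes no later than $c_j(x)$ in the sequence $(z_i)$. By symmetry, the two centers coincide. Call this center $c$. Step (c) gives
$$\|p-x\|^2-2\langle c-x,p-x\rangle=\|p-c\|^2-\|x-c\|^2\le2\theta\sigma bg_j .$$
The vector $\nu_j(x)=(c_j(x)-x)/(bg_j)$ has norm at most one. Since $\|p-x\|>\sigma$, we obtain
$$\Big\langle\nu_j(x),\frac{p-x}{\|p-x\|}\Big\rangle\ge\frac{\|p-x\|}{2bg_j}-\theta . \tag{3}$$

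Now take $x$, $p_i$ and $\lambda_i$ as in Definition 3. Terms with $p_i=x$ contribute nothing, so we may assume that all $p_i\ne x$. Sort the $p_i$ by decreasing distance to $x$. Set $u_i=(p_i-x)/\|p_i-x\|$ and $a_i=\lambda_i\|p_i-x\|$, and rescale so that $\sum_i a_i=1$. Put
$$z=\sum_ia_iu_i,\qquad A_i=a_1+\dots+a_i,\qquad\zeta=\|z\|+\theta .$$
We must show that $\|z\|\ge\theta$.

Fix $i$. As $g_0=\sigma$ and $g_s=2$, there is a $j$ with $g_{j-1}<\|p_i-x\|\le g_j$. Inequality (3) applies to $p_i,\dots,p_k$, and the earlier terms contribute at least $-A_{i-1}$. Hence
$$\|z\|\ge\langle\nu_j(x),z\rangle\ge\frac{a_i}{2bq}-\theta-A_{i-1}.$$
This rearranges to $A_i+\zeta\le(1+2bq)(A_{i-1}+\zeta)$. Starting from $A_0=0$, we get $A_{k-1}+\zeta\le\zeta/(4\theta)$.

Finally, the triangle inequality gives $a_k\le\|z\|+A_{k-1}$. Therefore
$$1=A_{k-1}+a_k\le2(A_{k-1}+\zeta)\le\frac{\zeta}{2\theta},$$
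that is, $\|z\|\ge\theta$. ∎

### 4.2 Number of Atoms

Step 2 produces at least $\sigma^{-d}$ points, since the balls of radius $\sigma$ around them cover $B^d$.

The center $c_j(x)$ is uniform in the ball of radius $(b+1)g_j$ about $x$. So $x$ survives step (b) with probability $(b/(b+1))^d\ge e^{-d/b}$. At each scale, we fix a draw for which at least this fraction of the points survives.

Step (c) uses $\lceil bq^j/(2\theta)\rceil\le bq^j/\theta$ intervals. Altogether, some output satisfies
$$|P|\ge\sigma^{-d}\,e^{-ds/b}\,(\theta/b)^s\,q^{-s(s+1)/2}. \tag{4}$$

**Theorem 2.** *For all $k\ge2$, $0<\varepsilon\le1/4$ and $d\ge L^2$,*
$$r_k(d,\varepsilon)\ge\left(\frac{1}{174\,\varepsilon\,(5L)^{k-1}}\right)^d .$$
*The bound is attained by a $\sigma$-separated, $(k,\theta)$-pointed set with $\theta\sigma\ge\varepsilon$.*

*Proof.* Take $q=2$ and $b=L$, so that $\theta\ge\frac14(5L)^{-(k-1)}$. If $\theta<\varepsilon$, the claimed bound is below one and a single point suffices.

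Otherwise, let $s=\lfloor\log_2(2\theta/\varepsilon)\rfloor$. Then $1\le s\le L-1$ and $\varepsilon\le\theta\sigma<2\varepsilon$. By Lemma 3, the margin exceeds $\varepsilon$. Since $\theta/b\ge\varepsilon/L\ge2^{-2L}$, the last two factors in (4) have product at least $2^{-3L^2}\ge8^{-d}$. Hence $|P|^{1/d}\ge\theta/(16e\varepsilon)$, and $64e<174$. ∎

Lemma 2 and Theorems 1 and 2 now solve Problem 1 up to the power of the logarithm.

**Corollary 1.** *For each $k\ge2$, there are constants $c_k,C>0$ such that, for all sufficiently small $\varepsilon$ and all $d\ge L^2$,*
$$\frac{c_k}{\varepsilon\,L^{k^2-1}}\le R_k(d,\varepsilon)^{1/d}\le\frac{C\sqrt{\log L}}{\varepsilon\,L^{1/4}} .$$

The gain over (2) is due to interior vertices. Indeed, take any dictionary with margin above $3\varepsilon$, apply Lemma 1 with $\rho^2=\varepsilon$, and move each atom to its nearest point in $\operatorname{conv}(S)$. The margin still exceeds $\varepsilon$, and at most $(25/\varepsilon)^{d/2}$ atoms are now vertices of the convex hull.

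When the number of bands is fixed, the same construction tells us how large $k$ may be.

**Theorem 3.** *Let $2\le k\le d+1$. There are constants $c,C>0$, depending on $d$ and $k$, such that*
$$c\,\varepsilon^{-(d-k-\sqrt{2kd})}\le r_k(d,\varepsilon)\le C\,\varepsilon^{-(d-k/2)} .$$
*Thus, as $d$ grows, the exponent is $(1-o(1))d$ if and only if $k=o(d)$. For $R_k$, the corresponding condition is $k=o(\sqrt d)$.*

*Proof.* For the lower bound, put $\kappa=k-1$ and $D=d-\kappa$. We may assume that $D\ge1$ and that $\varepsilon$ is small. Take $b=1$ and $s=\lceil\sqrt{2\kappa D}\rceil-1\ge1$, and choose $q$ so that $\theta\sigma=\varepsilon$. Then $\varepsilon$ has order $q^{-(s+\kappa)}$, and the right side of (4) has order $q^{s(D-(s+1)/2)}$. Using $s+1\le s+\kappa\le\kappa(s+1)$, the resulting exponent is
$$\Big(D-\frac{s+1}2\Big)\Big(1-\frac{\kappa}{s+\kappa}\Big)\ge D-\frac s2-\frac{\kappa D}{s+1}\ge D-\sqrt{2\kappa D}\ge d-k-\sqrt{2kd}.$$

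For the upper bound, let $\mu_k(P)>\varepsilon$. Partition the range of the last $d-k+1$ coordinates into $O(\varepsilon^{-(d-k+1)})$ cells of diameter at most $\varepsilon/2$. Within each cell, apply Lemma 1 to the first $k-1$ coordinates, with $\rho^2=\varepsilon/2$. This selects $O(\varepsilon^{-(k-2)/2})$ points per cell. By Carathéodory's theorem in $\mathbb R^{k-1}$, every point of $P$ is within $\varepsilon$ of a convex combination of $k$ selected points from its cell. The margin condition forces every point of $P$ to be selected.

The statement on $R_k$ follows from Lemma 2 and the monotonicity of $r_k$ in $k$. ∎

### 4.3 Recovery and Computational Cost

The postprocessing of BRASSENS tests each candidate against the $k$-sparse hull of the others. With noise, near-duplicates of an atom must be left out of this test. We do so as in the robust loner test of Arora et al. [2].

> **Algorithm 2: Recovery of the atoms**
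>
> **Input:** $M$, $k$, $\varepsilon$ and $\sigma$.
>
> 1. For each $j$, let $F_j$ be the set of columns at distance more than $\sigma/5$ from $M(:,j)$. Mark column $j$ if its distance to $\operatorname{conv}_k(F_j)$ exceeds $2\varepsilon$.
> 2. Return a maximal $(\sigma/2)$-separated set of marked columns.

**Theorem 4.** *Let $W$ be $\sigma$-separated and $(k^2,\theta)$-pointed, with $\theta\le1$ and $\theta\sigma\ge30\varepsilon$. On every instance, Algorithm 2 returns exactly $r$ columns, one within $\sigma/4$ of each atom.*

*Proof.* Let $j$ be a pure column of the atom $w$. Each column $l$ in $F_j$ satisfies
$$\sum_iH(i,l)\,\|w_i-w\|\ge\|WH(:,l)-w\|>\frac\sigma5-2\varepsilon\ge\frac{2\sigma}{15}.$$
A convex combination $h$ of $k$ such columns of $H$ is $k^2$-sparse, and also has $\sum_i h_i\|w_i-w\|>2\sigma/15$. Pointedness gives $\|Wh-w\|>2\theta\sigma/15\ge4\varepsilon$. Noise changes this distance by at most $2\varepsilon$, so $j$ is marked.

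Every column is within $2\varepsilon$ of the $k$-sparse hull of the pure columns. A marked column is therefore within $\sigma/5$ of some pure column, and within $\sigma/5+\varepsilon<\sigma/4$ of an atom. Two marked columns are then more than $\sigma/2$ apart exactly when they are near different atoms. Step 2 keeps one column for each atom. ∎

Algorithm 2 solves $O(n^{k+1})$ least squares problems over a simplex, each in at most $k$ variables. It thus runs in polynomial time for fixed $k$. Applying Theorem 2 with $k^2$ and $30\varepsilon$ shows that the lower bound of Corollary 1 is attained by dictionaries that it recovers.

## 5 Conclusion

We bounded the number of atoms that SSNMF can identify under noise. For fixed sparsity and sufficiently many bands, it is nearly the square of the number available to separable NMF. It falls short of the packing bound by a polylogarithmic factor per band, and no dictionary avoids such a loss.

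Two gaps remain. For $r_k$, the power of $L$ lies between $1/4-o(1)$ and $k-1$, and we do not know whether it must grow with $k$. For a fixed number of bands, the deficit in the exponent lies between $k/2$ and $k+\sqrt{2kd}$.

## A Proof of Theorem 1

It suffices to treat $k=2$. We prove the following quantitative form.

**Proposition 1.** *Let $P\subset B^d$ satisfy $\mu_2(P)>\varepsilon$ and $|P|\ge(K\varepsilon)^{-d}$, where $K\ge1$. Put $Q=\lceil672K\rceil$. Then $\ln(1/\varepsilon)\le Q^4\ln^2Q$.*

The margin keeps $P$ away from the extension of each of its chords (Lemma 4). On the other hand, a large set has a random short chord that is almost invisible when added to Gaussian noise (Lemma 5). It also has a coarser scale at which it looks locally uniform, even when this chord is approximately known (Lemma 6). Extending the chord to that scale then lands close to $P$ (Lemma 7).

**Lemma 4.** *For distinct $x,x'\in P$ and $\Lambda>0$, we have $\operatorname{dist}(x+\Lambda(x-x'),P)>\Lambda\varepsilon$.*

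*Proof.* The distance to $x$ is $\Lambda\|x-x'\|>\Lambda\varepsilon$. The distance to any other $p\in P$ is
$$(1+\Lambda)\Big\|x-\frac{p+\Lambda x'}{1+\Lambda}\Big\|>(1+\Lambda)\varepsilon .\qquad∎$$

**Notation and tools.** Let $\gamma=\mathcal N(0,I_d/d)$. The vectors $G,G_0,G_1,\dots$ have law $\gamma$, so $\mathbb E\|G\|^2=1$. Each is independent of the other noise vectors and of the variables to which it is added. We write $\varphi_\alpha$ for the density of $\alpha G$, $h$ for differential entropy, $I$ for mutual information, and $\mathcal W$ for the quadratic Wasserstein distance between laws.

Talagrand's transport inequality [21] and Gross's logarithmic Sobolev inequality [15] state, in this normalization, that
$$\mathcal W(\nu,\gamma)^2\le\frac2d\,\mathrm{KL}(\nu\|\gamma)\le\frac1{d^2}\int\Big\|\nabla\ln\frac{\mathrm d\nu}{\mathrm d\gamma}\Big\|^2\mathrm d\nu . \tag{5}$$
Turning entropy into proximity in this way is Marton's method [17]. If $\nu$ is the law of $A+G$, with $A$ bounded, the gradient in (5) at $y$ equals $d\,\mathbb E[A\mid A+G=y]$. Hence
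$$\mathcal W(A+G,G)^2\le\mathbb E\,\big\|\mathbb E[A\mid A+G]\big\|^2 . \tag{6}$$

Put $\ell=1/Q$. We assume $14K\varepsilon\le1$, since otherwise $\ln(1/\varepsilon)\le\ln Q$.

Let $X$ be uniform on $P$. For $\alpha>0$, let $U=X+\alpha G_0$. Let $X'$ be a conditionally independent copy of $X$ given $U$, and set
$$v=(X-X')/\alpha .$$
The choice of $\alpha$ below is a Gaussian pinning argument, as in [11,12].

**Lemma 5.** *There is an $\alpha\in[5K\varepsilon,14K\varepsilon]$ such that*
$$\mathbb P(X\ne X')\ge\tfrac12,\qquad\mathbb E\|v\|^2\le2,\qquad\mathbb E\,\mathcal W\big(\mathrm{law}(G+\ell v\mid U),\gamma\big)^2\le36\,\ell^4 .$$

*Proof.* The first two claims hold for every $\alpha$ in the interval. Since $\alpha\le1$, and $\|u-x\|^2\ge\|u\|^2/2-1$ for $x\in B^d$,
$$\mathbb P(X=X')\le\mathbb E\max_x\mathbb P(X=x\mid U)=\frac1{|P|}\int\max_{x\in P}\varphi_\alpha(u-x)\,\mathrm du\le\frac1{|P|}\Big(\frac{\sqrt{2e}}\alpha\Big)^d\le\frac12 .$$
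Next, let $f(\alpha)=\mathbb E\|X-\mathbb E[X\mid U]\|^2$. Estimating $X$ by $U$ shows that $f(\alpha)\le\alpha^2$. Hence $\mathbb E\|v\|^2=2f(\alpha)/\alpha^2\le2$.

For the third claim, set $\alpha_i=5K\varepsilon(1+2\ell^2)^{i/2}$ for $0\le i\le Q^2$. These numbers lie in $[\alpha_0,e\alpha_0]$, and $5e<14$. The $Q^2$ differences $f(\alpha_i)-f(\alpha_{i-1})$ sum to at most $e^2\alpha_0^2$. We can therefore choose $\alpha=\alpha_i$ with
$$f(\alpha_i)-f(\alpha_{i-1})\le e^2\ell^2\alpha^2 .$$

Let $A=\sqrt2\,\ell\,(X-\mathbb E[X\mid U])/\alpha$, and define $A'$ in the same way from $X'$. The precisions of independent Gaussian observations add. So observing $U$ and $A+G_1$ is equivalent to observing $X$ once at noise level $\alpha/\sqrt{1+2\ell^2}=\alpha_{i-1}$. By orthogonality of conditional expectations,
$$\mathbb E\,\big\|\mathbb E[A\mid U,A+G_1]\big\|^2=\frac{2\ell^2}{\alpha^2}\big(f(\alpha_i)-f(\alpha_{i-1})\big)\le2e^2\ell^4 .$$
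Applying (6) conditionally on $U$ gives
$$\mathbb E\,\mathcal W\big(\mathrm{law}(A+G_1\mid U),\gamma\big)^2\le2e^2\ell^4.$$

Given $U$, the vector $G+\ell v$ has the law of $\big((A+G_1)-(A'+G_2)\big)/\sqrt2$, whose two terms are independent. Couple each term optimally with a Gaussian, using independent couplings. This gives the third claim with constant $4e^2<36$. ∎

Fix this $\alpha$, and define
$$V=v+\ell G_3,\qquad F(t)=h(U+tG\mid V),\qquad T=\Big\lfloor\frac{\ln(1/\alpha)}{2\ln Q}\Big\rfloor .$$
In the next two lemmas, assume that $T\ge1$, and put $\delta=2\ln Q/T$.

**Lemma 6.** *There is a $t$ with $\ell^2t\ge\alpha$ and $F(t)-F(\ell^2t)\le\delta d$.*

*Proof.* We first bound $F(1)-F(0)$. Gaussians maximize entropy for a given second moment, and $\mathbb E\|U+G\|^2\le3$. Hence
$$F(1)\le h(U+G)\le d\ln\sqrt{6\pi e/d}.$$
The same fact and data processing give
$$I(U;V)\le I(v;V)\le\tfrac d2\ln(1+2Q^2)\le d\ln(2Q).$$

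The balls of radius $\varepsilon/2$ about the points of $P$ are disjoint, and each has volume at least $(\varepsilon/\sqrt d)^d$. By Jensen's inequality and $\alpha\ge\varepsilon$, the average of $\varphi_\alpha(u-\cdot)$ over the ball about $x$ is at least $e^{-d/8}\varphi_\alpha(u-x)$. Summing over $x$, the density of $U$ is at most
$$|P|^{-1}e^{d/8}(\sqrt d/\varepsilon)^d\le(e^{1/8}K\sqrt d)^d .$$
Thus $h(U)\ge-d\ln(e^{1/8}K\sqrt d)$. Since $F(0)=h(U)-I(U;V)$, we obtain
$$F(1)-F(0)\le d\ln(17KQ)\le2d\ln Q .$$

The function $F$ is nondecreasing. One of the $T$ increments $F(\ell^{2i})-F(\ell^{2i+2})$, with $0\le i<T$, is therefore at most $\delta d$. Take $t=\ell^{2i}$, and note that $\ell^{2T}\ge\alpha$. ∎

**Lemma 7.** *With $\tau=t\sqrt{1-\ell^4}$, we have $\mathcal W(X+\ell\tau v,\,X)\le\tau\,(12\ell^2+3\sqrt\delta)$.*

*Proof.* Let $Z=U+\ell^2tG_4$ and $Y=Z+\tau G_5$. Then
$$(\mathbb E\|Z-X\|^2)^{1/2}=(\alpha^2+\ell^4t^2)^{1/2}\le2\ell^2\tau . \tag{7}$$
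Since $G_5$ is independent of $(Z,V)$,
$$I(G_5;Y,V)=h(Y\mid V)-h(Z\mid V)=F(t)-F(\ell^2t)\le\delta d .$$
The left side is the expected divergence of $\mathrm{law}(G_5\mid Y,V)$ from $\gamma$. By (5) and the symmetry of $\gamma$,
$$\mathbb E\,\mathcal W\big(\mathrm{law}(Z\mid Y,V),\ \mathrm{law}(Y+\tau G\mid Y,V)\big)^2\le2\delta\tau^2 , \tag{8}$$
where $G$ is independent of all other variables.

We now pass from the law of $X+\ell\tau v$ to that of $X$ in six steps.

| From | To | Bound on $\mathcal W$ | Reason |
|---|---|---|---|
| $X+\ell\tau v$ | $Z+\ell\tau V$ | $3\ell^2\tau$ | (7) and $V-v=\ell G_3$ |
| $Z+\ell\tau V$ | $Y+\tau G+\ell\tau V$ | $\tau\sqrt{2\delta}$ | (8) |
| $Y+\tau G+\ell\tau V$ | $Y+\tau(G+\ell v)$ | $\ell^2\tau$ | $V-v=\ell G_3$ |
| $Y+\tau(G+\ell v)$ | $Y+\tau G$ | $6\ell^2\tau$ | Lemma 5 |
| $Y+\tau G$ | $Z$ | $\tau\sqrt{2\delta}$ | (8) |
| $Z$ | $X$ | $2\ell^2\tau$ | (7) |

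In the second step we couple conditionally on $(Y,V)$, so the term $\ell\tau V$ is a common shift. In the fourth step we couple conditionally on $(U,Y)$. Lemma 5 applies there because $v$ and $Y$ are conditionally independent given $U$. The triangle inequality concludes the proof. ∎

*Proof of Proposition 1.* Suppose first that $T\ge1$. The function $\operatorname{dist}(\cdot,P)$ is $1$-Lipschitz and vanishes at $X$. Apply Lemma 4 with $\Lambda=\ell\tau/\alpha$ on the event $X\ne X'$, which has probability at least $1/2$. Together with Lemma 7, this gives
$$\frac{\ell\tau\varepsilon}{2\alpha}\le\mathbb E\operatorname{dist}(X+\ell\tau v,P)\le\tau\,(12\ell^2+3\sqrt\delta).$$
Since $\varepsilon/(2\alpha)\ge1/(28K)\ge24\ell$, we get $\delta\ge16\ell^4$, that is, $T\le\frac18Q^4\ln Q$. This bound also holds when $T=0$. Finally, $\alpha/\varepsilon\le Q$, so
$$\ln(1/\varepsilon)\le\ln(1/\alpha)+\ln Q\le(2T+3)\ln Q\le Q^4\ln^2Q .\qquad∎$$

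*Proof of Theorem 1.* Let $P$ attain $r_2(d,\varepsilon)$, and put $K=\max\{1,|P|^{-1/d}/\varepsilon\}$. Proposition 1 and $Q\le673K$ give $K\ge cL^{1/4}/\sqrt{\log L}$ for an absolute constant $c>0$. For $L$ above an absolute constant, this exceeds one, so $|P|^{1/d}=1/(K\varepsilon)$ and the theorem follows. For the remaining values of $L\ge2$, it follows from (1) after enlarging $C$. ∎
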